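# A short proof of consistency for the moving window rule on areal functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Younso (2020) that the moving window classifier built on a mixing functional random field is consistent. The proof needs one lemma, which is obtained by multiplying two elementary covariance bounds. A separate complement shows that the required mixing exponent can be halved.

*Key words and phrases.* Bayes rule, functional data, moving window rule, random field, strong mixing, consistency.

## 1 Introduction

The theory of the moving window rule was first developed for independent observations, see Devroye, Györfi and Lugosi (1996) for the finite-dimensional case. Abraham, Biau and Cadre (2006) show that universal consistency is lost in function spaces, and they recover consistency under a differentiation condition and a condition on covering numbers. Curves recorded at neighbouring times or places, such as the spectra of adjacent pixels, are however seldom independent. Younso (2017b) treats mixing sequences of curves and Younso (2018) treats mixing random fields. Younso (2017a) classifies a site of a finite-dimensional field from the observations around it, so that the site itself need not be observed. Younso (2020) carries this construction over to functional data on $\mathbb{Z}^N$ and proves consistency when the mixing coefficients decay like $t^{-\theta}$ with $\theta>2N$.

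That proof, the only one we know of, goes through the $L^1$ convergence of a regression estimate. Its main step divides the pairs of sites into three classes, using a cutoff tuned to the mass of the window. In the present paper, we prove the same theorem with no such cutoff. The covariance of two votes is bounded, up to constants, both by the squared mass of the window and by the mixing coefficient. The geometric mean of these bounds is linear in the mass and is summable over the lattice precisely when $\theta>2N$. The excess risk can then be bounded directly, and no result from the literature is assumed.

Section 2 describes the rule, and Section 3 contains the assumptions and the statements. Section 4 compares the argument with earlier ones and gives the origin of its ingredients. The proofs are in Section 5.

## 2 Moving window rule on a lattice

Let $(\mathcal{E},d)$ be a metric space and let $\{(X_{\mathbf i},Y_{\mathbf i})\}_{\mathbf i\in\mathbb Z^N}$ be a strictly stationary random field with values in $\mathcal E\times\{0,1\}$. Fix a set $\nu\subset\mathbb Z^N-\{0\}$ of $l\ge1$ sites, put $\nu_{\mathbf i}=\mathbf i+\nu$, and let $r$ be the Euclidean diameter of $\nu\cup\{0\}$. The label $Y_{\mathbf i}$ is predicted from $X_{(\mathbf i)}=(X_{\mathbf i+\mathbf v})_{\mathbf v\in\nu}$, which takes values in $\mathcal E^l$ equipped with a product metric $\rho$. We write $\mu$ for the law of $X_{(\mathbf i)}$, $\eta(\mathbf x)=\mathbb P\{Y_{\mathbf i}=1\mid X_{(\mathbf i)}=\mathbf x\}$, and $B_{\mathbf x,b}$ for the closed ball of centre $\mathbf x$ and radius $b$.

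For $\mathbf n=(n_1,\dots,n_N)$, let $\mathcal I_{\mathbf n}=\prod_{k=1}^N\{1,\dots,n_k\}$ and $\hat{\mathbf n}=n_1\cdots n_N$. The notation $\mathbf n\to\infty$ means $\min_k n_k\to\infty$. The field is observed on $\mathcal S_{\mathbf n}\subset\mathcal I_{\mathbf n}$, and the unobserved set $\mathcal I_{\mathbf n}-\mathcal S_{\mathbf n}$ stays bounded. The set of training sites and its size are
$$\mathcal J_{\mathbf n}=\{\mathbf i\in\mathcal S_{\mathbf n}:\nu_{\mathbf i}\subset\mathcal S_{\mathbf n}\},\qquad m=\operatorname{card}(\mathcal J_{\mathbf n}).$$
A site of $\mathcal I_{\mathbf n}-\mathcal J_{\mathbf n}$ lies within distance $r$ of a face of $\mathcal I_{\mathbf n}$ or of an unobserved site. Hence
$$m/\hat{\mathbf n}\to1\quad\text{as }\mathbf n\to\infty. \tag{2.1}$$

Given a bandwidth $b=b(\mathbf n)>0$, the vote of the site $\mathbf i$ at the point $\mathbf x\in\mathcal E^l$ is
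$$\Delta_{\mathbf i}(\mathbf x)=\mathbb 1_{\{X_{(\mathbf i)}\in B_{\mathbf x,b},\,Y_{\mathbf i}=1\}}-\mathbb 1_{\{X_{(\mathbf i)}\in B_{\mathbf x,b},\,Y_{\mathbf i}=0\}}.$$
The classifier of Younso (2020) follows the majority:
$$g_{\mathbf n}(\mathbf x)=\begin{cases}1&\text{if }\sum_{\mathbf i\in\mathcal J_{\mathbf n}}\Delta_{\mathbf i}(\mathbf x)>0,\\[2pt] 0&\text{otherwise.}\end{cases}$$

A rule $g:\mathcal E^l\to\{0,1\}$ has error probability
$$L(g)=\int\big(\eta\,\mathbb 1_{\{g=0\}}+(1-\eta)\mathbb 1_{\{g=1\}}\big)\,d\mu .$$
Let $g^*=\mathbb 1_{\{2\eta-1>0\}}$ be the Bayes rule and $L^*=L(g^*)$. Subtracting the integrands gives
$$L(g)-L^*=\int|2\eta-1|\,\mathbb 1_{\{g\ne g^*\}}\,d\mu . \tag{2.2}$$
As in Younso (2020), $L_{\mathbf n}=L(g_{\mathbf n})$ is a function of the training data, and consistency means that $\mathbb EL_{\mathbf n}\to L^*$.

## 3 Assumptions and main results

We keep the hypotheses of Younso (2020). There, the $\alpha$-mixing coefficient of two finite sets of sites $E,E'$ is at most $\psi(\operatorname{card}E,\operatorname{card}E')\,\varphi(\operatorname{dist}(E,E'))$, with $\psi(u,v)\le\min\{u,v\}$ and $\varphi(t)\le C_0t^{-\theta}$. Thus, if the events $A$ and $A'$ are determined by the field on the disjoint finite sets $E$ and $E'$ respectively, then
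$$|\operatorname{cov}(\mathbb 1_A,\mathbb 1_{A'})|\le C_0\min\{\operatorname{card}E,\operatorname{card}E'\}\operatorname{dist}(E,E')^{-\theta}. \tag{3.1}$$

**Assumption 1.** There are totally bounded Borel sets $\mathcal F_1\subset\mathcal F_2\subset\cdots$ in $\mathcal E^l$ whose union has $\mu$-measure one.

**Assumption 2.** For each $\varepsilon_1\in\,]0,1]$ there is a constant $C$ such that, for all windows $B_{\mathbf x,b}$ and all sites with $\nu_{\mathbf i}\cap\nu_{\mathbf j}=\emptyset$,
$$\mathbb P\{X_{(\mathbf i)}\in B_{\mathbf x,b},\,X_{(\mathbf j)}\in B_{\mathbf x,b}\}\le C\mu(B_{\mathbf x,b})^{1+\varepsilon_1}.$$

**Assumption 3.** Let $\eta_b(\mathbf x)=\mu(B_{\mathbf x,b})^{-1}\int_{B_{\mathbf x,b}}\eta\,d\mu$, defined where $\mu(B_{\mathbf x,b})>0$. For every $\varepsilon>0$, $\mu\{|\eta_b-\eta|>\varepsilon\}\to0$ as $b\to0$.

We denote by $\mathcal N_k(\varepsilon)$ the least number of open balls of radius $\varepsilon$ that cover $\mathcal F_k$, and by $C_1$ the constant of Assumption 2 for $\varepsilon_1=1$. By Assumption 1, $\mu$ is carried by a separable set, which ensures the joint measurability needed for Fubini's theorem.

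The following lemma is the only place where dependence enters the proof of the theorem.

**Lemma 3.1.** *Suppose that Assumption 2 and (3.1) hold with $\theta>2N$. There is a constant $K$, independent of $\mathbf x$, $b$ and $\mathbf n$, such that*
$$\operatorname{var}\Big(\sum_{\mathbf i\in\mathcal J_{\mathbf n}}\Delta_{\mathbf i}(\mathbf x)\Big)\le K\,m\,\mu(B_{\mathbf x,b}).$$

The main result is Theorem 3.1 of Younso (2020).

**Theorem 3.1 (Consistency).** *Suppose that Assumptions 1–3 and (3.1) hold with $\theta>2N$. If, as $\mathbf n\to\infty$, we have $b\to0$ and $\mathcal N_k(b/2)/\hat{\mathbf n}\to0$ for every $k\ge1$, then*
$$\mathbb EL_{\mathbf n}\longrightarrow L^* .$$

The next statement is a complement and plays no part in the proof of the theorem.

**Proposition 3.1.** *Theorem 3.1 remains true with $\theta>N$ in place of $\theta>2N$.*

## 4 Comparison with earlier arguments

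**Comparison with the proof of Younso (2020).** Both proofs separate bias from variance and start from the same two covariance estimates. They differ in two respects.

The first is the variance bound. Younso (2020) introduces the cutoff $u_{\mathbf n}=\mu(B_{\mathbf x,b})^{-\varepsilon_1/N}$, counts the overlapping pairs and the pairs within the cutoff, estimates a tail series beyond it, and chooses $\varepsilon_1$ to balance the results. The cutoff depends on $\mathbf x$ and has to be large, a point that needs care at the atoms of $\mu$. Here all pairs satisfy one inequality, (5.2), whose dependence on the window is a common factor. What remains is a fixed convergent series. Since the votes are differences of indicators, the definition of mixing also replaces the covariance inequality quoted there.

The second is the passage to the risk. Younso (2020) invokes a plug-in theorem for a pair of regression estimates, a lemma on the integrated bias, and a lemma of Abraham, Biau and Cadre (2006) bounding $\int_{\mathcal F_k}\mu(B_{\mathbf x,b})^{-1}\mu(d\mathbf x)$, combined with Jensen's inequality. We use instead that the integrand of (2.2) is at most one. Points with a light or biased window can then be discarded at the cost of their measure, and a constant bound holds at all other points. No unbounded function of $\mathbf x$ has to be integrated.

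**Origin of the ingredients.** The individual devices are classical, and our contribution is their arrangement. Identity (2.2) appears in Devroye, Györfi and Lugosi (1996, Theorem 2.2). Normalizing a signed vote by the true mass is standard, see Györfi, Kroll and Walk (2026) for partitioning rules. The covering observation behind (5.3) is the one underlying the lemma of Abraham, Biau and Cadre (2006), see also Kulkarni and Posner (1995). Chaudhuri and Dasgupta (2014) discard a set of difficult points in their analysis of nearest neighbours. Playing a joint probability bound against a mixing bound is familiar in kernel estimation, see Bosq (1998) and Johannes and Subba Rao (2007). The proof of Proposition 3.1 uses blocks in the manner of Bernstein, truncation, and the covariance inequality of Ibragimov (1962), which we rederive.

## 5 Proofs

**Proof of Lemma 3.1.** Put $p=\mu(B_{\mathbf x,b})$, $\Delta_{\mathbf i}=\Delta_{\mathbf i}(\mathbf x)$, $c_{\mathbf{ij}}=|\operatorname{cov}(\Delta_{\mathbf i},\Delta_{\mathbf j})|$ and $t=\|\mathbf i-\mathbf j\|$. Since $\mathbb E|\Delta_{\mathbf i}|=\mathbb E\Delta_{\mathbf i}^2=p$, we always have $c_{\mathbf{ij}}\le p$.

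If $t>2r$, the sets $\nu_{\mathbf i}\cup\{\mathbf i\}$ and $\nu_{\mathbf j}\cup\{\mathbf j\}$, which determine the two votes, are at distance at least $t-r\ge t/2$. Therefore
$$c_{\mathbf{ij}}\le\mathbb E|\Delta_{\mathbf i}\Delta_{\mathbf j}|+p^2\le(C_1+1)p^2
\qquad\text{and}\qquad
c_{\mathbf{ij}}\le4C_0(l+1)(t/2)^{-\theta}. \tag{5.1}$$
The first bound comes from Assumption 2, and the second from (3.1) applied to the four pairs of indicators. Multiply the two bounds and take the square root. Together with $c_{\mathbf{ij}}\le p$ for $t\le2r$, this gives
$$c_{\mathbf{ij}}\le K_1\,p\,(1+\|\mathbf i-\mathbf j\|)^{-\theta/2}\quad\text{for all }\mathbf i,\mathbf j, \tag{5.2}$$
where $K_1$ depends only on $C_0,C_1,l,r,\theta$. Summing over $\mathbf i,\mathbf j\in\mathcal J_{\mathbf n}$ proves the lemma with $K=K_1\sum_{\mathbf u\in\mathbb Z^N}(1+\|\mathbf u\|)^{-\theta/2}$, which is finite because $\theta/2>N$. $\square$

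**Proof of Theorem 3.1.** Fix $\varepsilon>0$ and $k\ge1$, and define
$$H=\{\mathbf x:m\,\mu(B_{\mathbf x,b})\le1/\varepsilon\},\qquad H'=\{\mathbf x\notin H:|\eta_b(\mathbf x)-\eta(\mathbf x)|>\varepsilon\}.$$
Cover $\mathcal F_k$ by $\mathcal N_k(b/2)$ open balls of radius $b/2$. If one of them contains a point $\mathbf x\in H$, it is included in $B_{\mathbf x,b}$ and so has measure at most $1/(\varepsilon m)$. Hence
$$\mu(H)\le\mu(\mathcal F_k^c)+\frac{\mathcal N_k(b/2)}{\varepsilon m}. \tag{5.3}$$

For $\mathbf x\notin H$, let
$$T=\frac1{m\,\mu(B_{\mathbf x,b})}\sum_{\mathbf i\in\mathcal J_{\mathbf n}}\Delta_{\mathbf i}(\mathbf x).$$
By stationarity $\mathbb ET=2\eta_b(\mathbf x)-1$, and by Lemma 3.1
$$\mathbb E|T-\mathbb ET|\le\sqrt{\operatorname{var}T}\le\sqrt{K\varepsilon}. \tag{5.4}$$
If $g_{\mathbf n}(\mathbf x)\ne g^*(\mathbf x)$, exactly one of the numbers $T$ and $2\eta(\mathbf x)-1$ is strictly positive, so they differ by at least $|2\eta(\mathbf x)-1|$. Thus, for $\mathbf x\notin H\cup H'$,
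$$|2\eta(\mathbf x)-1|\;\mathbb P\{g_{\mathbf n}(\mathbf x)\ne g^*(\mathbf x)\}\le\mathbb E\big|T-(2\eta(\mathbf x)-1)\big|\le\sqrt{K\varepsilon}+2\varepsilon .$$
On $H\cup H'$ the left side is at most one. By (2.2), Fubini's theorem and (5.3),
$$0\le\mathbb EL_{\mathbf n}-L^*\le\sqrt{K\varepsilon}+2\varepsilon+\mu(\mathcal F_k^c)+\frac{\mathcal N_k(b/2)}{\varepsilon m}+\mu(H').$$
The last two terms tend to zero as $\mathbf n\to\infty$, by (2.1), the conditions on $b$ and Assumption 3. The first three then tend to zero as $\varepsilon\to0$ and $k\to\infty$, by Assumption 1. $\square$

**Remark 5.1.** The proof in Younso (2020) uses Assumption 2 for a single exponent with $N/(\theta-N)<\varepsilon_1\le1$. Any one such exponent suffices here too. The first bound in (5.1) becomes $(C+1)p^{1+\varepsilon_1}$, and we take the geometric mean with weights $1/(1+\varepsilon_1)$ and $\varepsilon_1/(1+\varepsilon_1)$. This gives (5.2) with $\theta\varepsilon_1/(1+\varepsilon_1)$ in place of $\theta/2$, and that exponent exceeds $N$ exactly when $\varepsilon_1>N/(\theta-N)$.

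**Proof of Proposition 3.1.** The condition $\theta>2N$ was used only to obtain (5.4). Take $\varepsilon=1/M$ with $M$ a positive integer, and write $p=\mu(B_{\mathbf x,b})$. It suffices to replace (5.4) by
$$\mathbb E|T-\mathbb ET|\le K'M^{-1/4}\quad\text{whenever }mp>M,$$
with $K'$ independent of $M$, $\mathbf x$ and $\mathbf n$, for all $\mathbf n$ beyond a threshold that does not depend on $\mathbf x$.

The longest side of $\mathcal I_{\mathbf n}$ has length at least $\hat{\mathbf n}^{1/N}$. Cut $\mathcal I_{\mathbf n}$ across this side into $M$ consecutive slabs whose widths differ by at most one. By (2.1), each slab has at most $2m/M$ sites for large $\mathbf n$. Write $T=M^{-1}\sum_{s=1}^MT_s$, where $T_s$ is $M/(mp)$ times the sum of the votes of the training sites in slab $s$. For each $\mathbf i$ there are at most $l^2$ sites $\mathbf j$ with $\nu_{\mathbf i}\cap\nu_{\mathbf j}\neq\emptyset$. For these $\mathbb E|\Delta_{\mathbf i}\Delta_{\mathbf j}|\le p$, and Assumption 2 applies to the others. Hence
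$$\mathbb ET_s^2\le\Big(\frac M{mp}\Big)^2\Big\{\frac{2m}M\,l^2p+\Big(\frac{2m}M\Big)^2C_1p^2\Big\}\le2l^2+4C_1=:K_2 .$$
Let $\lambda=M^{1/4}$ and $U_s=T_s\mathbb 1_{\{|T_s|\le\lambda\}}$, so that $\mathbb E|T_s-U_s|\le K_2/\lambda$.

If $|s-s'|\ge2$, then $U_s$ and $U_{s'}$ are determined by two subsets of $\mathcal I_{\mathbf n}$ at distance at least $\hat{\mathbf n}^{1/N}/M-r$, which is positive for large $\mathbf n$. Writing $U_s=-\lambda+\int_{-\lambda}^{\lambda}\mathbb 1_{\{U_s>u\}}\,du$, and likewise for $U_{s'}$, and applying (3.1) under the integrals, we get
$$|\operatorname{cov}(U_s,U_{s'})|\le4\lambda^2a_{\mathbf n},\qquad a_{\mathbf n}=C_0\,\hat{\mathbf n}\,\big(\hat{\mathbf n}^{1/N}/M-r\big)^{-\theta}.$$
Here $a_{\mathbf n}\to0$ because $\theta>N$. There are at most $3M$ other pairs $(s,s')$, each with covariance at most $\lambda^2$. Consequently, as soon as $4a_{\mathbf n}\le1/M$,
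$$\mathbb E|T-\mathbb ET|\le\frac{2K_2}\lambda+\lambda\Big(\frac3M+4a_{\mathbf n}\Big)^{1/2}\le(2K_2+2)M^{-1/4}.\qquad\square$$
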